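\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A Telescoping Proof of the Universal Approximation Property of Zero-Padded Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hwang and Kang determined the smallest depth at which fully convolutional networks with zero padding and kernel size three approximate every continuous tensor-to-tensor map.
We give a short proof of their theorem for all continuous non-polynomial activation functions and any number of spatial axes.
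The proof slides the target function across the grid and cancels the unwanted copies by a telescoping sum.
One identity covers every grid size and replaces the original case-by-case construction of monomials.
The same identity gives the minimum depth for larger kernels.
We also give a short proof of their companion theorem on deep, narrow networks.
\end{abstract}

\begin{highlights}
\item One telescoping identity proves universality at the optimal depth on every grid.
\item The proof is self-contained and uses no lemma of the original paper.
\item The method determines the minimum depth for all odd kernel sizes of at least three.
\item For narrow networks, one construction handles both polynomial and non-polynomial activation functions.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A fully convolutional neural network (CNN) maps a tensor to a tensor on the same grid, using the same weights at every site.
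It has no built-in way to treat two sites differently, except that zero padding makes the boundary visible.
\citet{HK} proved that this is enough for the \emph{universal approximation property} (UAP), and they found the exact depth required.
If the kernel size is three and the longest side of the grid is $d$, the minimum depth is $2$ for $d\le 2$ and $\max\{3,d-1\}$ for $d\ge3$.

The hard part is to reach this depth exactly.
The original proof constructs each monomial of the input at each output site.
It treats $d=2$, $d=3$, $d=4$ and $d\ge5$ separately, and for $d=4$ the construction depends on which variables occur in the monomial.
The four cases are then repeated for multidimensional grids, after a double induction that produces the position markers.
A further induction over the layers passes from smooth to continuous activation functions.

We avoid these steps by not trying to isolate a site in the hidden layers.
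To place a value $F(x)$ at a site $p$, we evaluate $F$ on translates of the input at $p$ and at the sites beyond it.
A second such array, which begins one site later, cancels everything except the value at $p$.
The subtraction is done by the last convolution, which the network has in any case.
The function $F$ is never decomposed, and additional axes only turn the difference into an inclusion--exclusion sum.
The contributions of this paper are the following.
\begin{itemize}
\item We prove the minimum depth theorem in full, with a single construction for all grids (Theorem~\ref{thm:depth}).
\item We give a short proof that $c+c'+2$ channels suffice for deep networks with $c$ input and $c'$ output channels (Theorem~\ref{thm:width}).
\item We obtain the exact minimum depth for larger kernels (Theorem~\ref{thm:kernel}).
\end{itemize}
The first two statements are due to \citet{HK}, and our contribution to them is the proofs.
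The only approximation result we need is the classical density of ridge functions, which for $d=1$ is the depth theorem itself.
We include its proof as well.

\subsection{Organization}
Section~\ref{sec:related} discusses earlier work and the ideas taken from it.
Section~\ref{sec:notation} fixes notation.
Section~\ref{sec:main} proves the depth and width theorems, directly on multidimensional grids.
Section~\ref{sec:kernel} treats larger kernels, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}

The UAP of shallow fully connected networks was established for sigmoidal activation functions by \citet{Cybenko} and for continuous non-polynomial ones by \citet{Leshno}; see also \citet{Pinkus}.
\citet{KL} treated deep, narrow networks by reserving some neurons to store the input and accumulate the output.
We use their register scheme and their approximation of the identity in Section~\ref{sec:width}.

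For CNNs, \citet{Zhou} studied scalar outputs, and \citet{PV}, \citet{Yarotsky} and \citet{LSL} studied invariant or equivariant targets.
Applying the classical theorem to features computed in parallel, as we do in Lemma~\ref{lem:local}, is a standard step in this area; see, for example, \citet{Pacini}.
That zero padding reveals absolute position was observed experimentally by \citet{Islam} and \citet{Kayhan}.

The closest work is \citet{HK}, which contains the only earlier proof of the depth theorem known to us.
We keep their use of shifted constant tensors to detect the boundary.
Our lower bounds are also theirs, in shortened form.
Our telescoping identity is a nonlinear counterpart of the fact that $I-UU^{\top}$ has rank one for the truncated shift $U$.
That fact underlies the displacement structure of Toeplitz matrices \citep{KKM}, and Hwang and Kang use it to generate linear maps in their width theorem.

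Two recent papers bear on the width theorem.
\citet{CT} prove universality for zero-padded convolutional flows and obtain matrix units as products of shifts, a device we also use.
\citet{Stier} identifies a boundary obstruction to carrying values through a zero-padded network and removes it with a constant channel, as we do in Lemma~\ref{lem:partial}.

\section{Notation and Definition}\label{sec:notation}

\subsection{Notations}

For vectors in $\Z^D$, inequalities, absolute values, maxima and the product $\odot$ are taken coordinatewise, and a scalar stands for the constant vector.
We write $[a,b]=\{j\in\Z^D: a\le j\le b\}$; this box may be empty.
Fix side lengths $\bd=(d_1,\dots,d_D)$ and put
\[
\Lambda=[1,\bd],\qquad d=\max_k d_k .
\]
The elements of $\Lambda$ are called \emph{sites}.
A tensor $x\in\R^{c\times\Lambda}$ has channels $x^1,\dots,x^c\in\R^\Lambda$ and a value $x_j\in\R^c$ at each site $j$.
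We set $x_j=0$ for $j\notin\Lambda$.
Scalar functions are applied to tensors at the sites of $\Lambda$ only, so their results also vanish outside $\Lambda$.
The indicator of a set $B$ is $\one_B$, and $e_p=\one_{\{p\}}$.

\subsection{Definitions}

\begin{itemize}
\item \textbf{Shift:} For $s\in\Z^D$, define $(U_sx)_j=x_{j-s}$ for $j\in\Lambda$.
Entries that leave the grid are lost, and zeros enter from the other side.
Since $\Lambda$ is a box,
\begin{equation}\label{eq:shift}
U_sU_{s'}=U_{s+s'}\qquad\text{whenever } s\odot s'\ge0 .
\end{equation}

\item \textbf{Convolutional layer:} A zero-padded layer of kernel size three is a map $C$ each of whose output channels has the form
\[
x\longmapsto\sum_{a}\sum_{|s|\le1}w_{a,s}\,U_sx^a+\delta\one_\Lambda,
\qquad w_{a,s},\delta\in\R .
\]

\item \textbf{CNN:} An $N$-layer CNN with activation function $\sigma$ is a composition $C_N\circ\sigma\circ\dots\circ\sigma\circ C_1$ of such layers.
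Its \emph{depth} is $N$.
Its \emph{width} is the largest number of channels in a hidden layer, and is unrestricted unless stated otherwise.
\end{itemize}

\section{Main Theorem}\label{sec:main}

\subsection{Problem Formulation}

Fix the numbers $c$ and $c'$ of input and output channels.
A family of CNNs has the UAP if it is dense in $C(K,\R^{c'\times\Lambda})$, in the uniform norm, for every compact $K\subset\R^{c\times\Lambda}$.
The following are Theorems~1 and~2 of \citet{HK}, in the multidimensional form of their Section~5.

\begin{theorem}[Minimum depth]\label{thm:depth}
Let $\sigma$ be continuous and not a polynomial.
Then $N$-layer CNNs have the UAP if and only if $N\ge N_d$, where
\[
N_d=\begin{cases}
2 & \text{if } d=1,2,\\
3 & \text{if } d=3,\\
d-1 & \text{if } d\ge4.
\end{cases}
\]
If $N<N_d$, density fails on every compact neighborhood of the origin.
\end{theorem}

\begin{theorem}[Bounded width]\label{thm:width}
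Let $\sigma$ be continuous and non-affine, and suppose that $\sigma'(\alpha)$ exists and is nonzero for some $\alpha\in\R$.
Then CNNs of arbitrary depth and width at most $c+c'+2$ have the UAP.
\end{theorem}

Theorem~\ref{thm:width} carries over to larger kernels by setting the extra weights to zero.
The kernel must have size at least three along each axis with $d_k>1$, since a kernel of size one moves no information along its axis.

\subsection{Lemma}

The first lemma is classical.
Its short proof is in \ref{app:ridge}.

\begin{lemma}\label{lem:ridge}
Suppose that $\Phi\subset C(\R)$ contains a non-polynomial function, or contains polynomials of arbitrarily large degree.
Then the functions $\phi\circ\ell$, with $\phi\in\Phi$ and $\ell:\R^m\to\R$ affine, span a dense subspace of $C(Z)$ for every compact $Z\subset\R^m$.
\end{lemma}

For a compact $K\subset\R^{c\times\Lambda}$, let $V_n$ be the closure in $C(K,\R^\Lambda)$ of the $n$-layer CNNs with one output channel.
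Networks of equal depth can be run in parallel on disjoint hidden channels, and their outputs can be stacked or combined linearly in the last layer.
Hence $V_n$ is a vector space containing $\one_\Lambda$, and $n$-layer CNNs are dense in $C(K,\R^{c'\times\Lambda})$ exactly when $V_n=C(K,\R^\Lambda)$.

\begin{lemma}\label{lem:local}
Let $\sigma$ be continuous and not a polynomial, and let $n\ge1$.
\begin{enumerate}
\item If $f^1,\dots,f^m\in V_n$, $\phi\in C(\R^m)$ and $|s|\le1$, then $U_s\,\phi(f^1,\dots,f^m)\in V_{n+1}$.
\item $V_n$ contains $U_sx^a$ for all $|s|\le n$ and $1\le a\le c$, and it contains $U_s\one_\Lambda$ for all $|s|\le n-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $f$ is an $n$-layer CNN, then $U_s\sigma(f)$ is an $(n+1)$-layer CNN.
Since $\sigma$ is uniformly continuous on bounded intervals, $U_s\sigma(f)\in V_{n+1}$ for every $f\in V_n$.
Taking $f=\ell(f^1,\dots,f^m)$ with $\ell$ affine proves the first claim for $\phi=\sigma\circ\ell$.
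By Lemma~\ref{lem:ridge}, linear combinations of such functions approximate any $\phi$ on the compact set of values taken by $(f^1,\dots,f^m)$.

The second claim holds for $n=1$ by definition.
It follows for larger $n$ from \eqref{eq:shift} and the first claim with $\phi$ the identity.
\end{proof}

\subsection{Minimum Depth}\label{sec:depth}

We begin with the three obstructions.
Together they cover every $N<N_d$.

\begin{proposition}\label{prop:lower}
Let $K$ be a compact neighborhood of the origin.
Then $V_N\ne C(K,\R^\Lambda)$ in each of the following cases:
\textup{(a)} $N=1$;
\textup{(b)} $N\le d-2$;
\textup{(c)} $N=2$ and $d\ge3$.
\end{proposition}

\begin{proof}
Assume $d_1=d$, and put $o=(1,\dots,1)$ and $v=(1,0,\dots,0)$.
An \emph{impulse} at $q$ is an input whose only nonzero entry is a small value of $x^1_q$.

(a) One-layer networks are affine, and so are their limits.

(b) The output at $o$ depends only on sites $j$ with $|j-o|\le N$.
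It therefore takes the same value on $0$ and on an impulse at $q=o+(d-1)v$.
So the map $x\mapsto x^1_q\,e_o$ is not in $V_N$.

(c) Let $f=C_2\circ\sigma\circ C_1$, and put $h(x)=\sigma(C_1(x))-\sigma(C_1(0))$.
Let $z$ be an impulse at $o+v$, and let $z'=U_vz$.
We claim that
\[
h(z')_j=h(z)_{j-v}\qquad\text{for all } j\in\Z^D \text{ with } j_1\le d_1 .
\]
For $j_1\ge2$, the points $j$ and $j-v$ are either both inside or both outside $\Lambda$.
The claim then holds because $z'$ is a translate of $z$ and all sites use the same weights.
For $j_1\le1$ both sides vanish, because the impulse $z'$ is out of the kernel's reach from $j$, and $j-v\notin\Lambda$.

Now $f(x)-f(0)$ is the linear part of $C_2$ applied to $h(x)$.
At the site $o+v$, this reads only points with $j_1\le3\le d_1$.
Hence
\[
f(z')_{o+v}-f(0)_{o+v}=f(z)_o-f(0)_o .
\]
This relation passes to limits, and the map $x\mapsto x^1_{o+v}\,e_o$ violates it.
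\end{proof}

The construction for the upper bound can be seen in full when $D=1$ and $d=4$.
Given a continuous function $F$ of the input, consider
\begin{align*}
g_0(x)&=\bigl(0,\ F(x_1,x_2,x_3,x_4),\ F(x_2,x_3,x_4,0),\ F(x_3,x_4,0,0)\bigr),\\
g_1(x)&=\bigl(0,\ F(x_2,x_3,x_4,0),\ F(x_3,x_4,0,0),\ F(x_4,0,0,0)\bigr).
\end{align*}
Each array applies one fixed rule to the inputs within distance two of a site, and multiplies the result by $U_1\one_\Lambda=(0,1,1,1)$.
By Lemma~\ref{lem:local}, $V_3$ therefore contains
\[
g_0-U_1g_1=(0,F(x),0,0).
\]
The hidden layers never had to tell site $2$ from site $3$.
In general we take such a difference along every axis.
If the target site is too far from the opposite face to see the whole input, we start the arrays one site further in.

\begin{proposition}\label{prop:upper}
Let $\sigma$ be continuous and not a polynomial.
If $d\le 2n$ and $d\le n+2$, then $V_{n+1}=C(K,\R^\Lambda)$ for every compact $K$.
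\end{proposition}

\begin{proof}
It suffices to show that $Fe_p\in V_{n+1}$ for every site $p$ and every continuous $F:\R^{c\times\Lambda}\to\R$, because restrictions of such functions are dense in $C(K)$.
Reflecting an axis preserves the class of CNNs, and $K$ and $F$ are arbitrary.
So we may assume $p_k\le\lceil d_k/2\rceil\le n$ for all $k$.
Put
\[
t=\max(p,\ \bd-n),\qquad \tau=t-p .
\]
Then $t\in\Lambda$, and the two hypotheses give
\begin{equation}\label{eq:t}
\bd-n\le t\le n,\qquad \tau\in\{0,1\}^D .
\end{equation}
For $\eps\in\{0,1\}^D$, let $B_\eps=[t,\ \bd-\eps\odot\tau]$ and define
\[
g_\eps(x)_i=\one_{B_\eps}(i)\,F(U_{t-\eps-i}\,x),\qquad i\in\Lambda .
\]
We show that
\begin{equation}\label{eq:telescope}
\boxed{\;F\,e_p=\sum_{\eps\in\{0,1\}^D}(-1)^{\eps_1+\dots+\eps_D}\;U_{\eps-\tau}\,g_\eps\;}
\end{equation}
and that every term on the right lies in $V_{n+1}$.

\medskip\noindent
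\emph{The sum telescopes.}
Checking $\tau_k=0$ and $\tau_k=1$ on each axis gives
\[
(B_\eps+\eps-\tau)\cap\Lambda=[p+\eps,\ \bd-\tau].
\]
For $j\in\Lambda$ and $i=j-\eps+\tau$ we have $t-\eps-i=p-j$, so
\[
\bigl(U_{\eps-\tau}\,g_\eps(x)\bigr)_j=\one_{[p+\eps,\,\bd-\tau]}(j)\;F(U_{p-j}\,x).
\]
The last factor does not depend on $\eps$.
Since $p\le\bd-\tau$, the alternating sum of the indicators is
\[
\prod_{k=1}^D\Bigl(\one_{[p_k,\,d_k-\tau_k]}(j_k)-\one_{[p_k+1,\,d_k-\tau_k]}(j_k)\Bigr)=e_p(j).
\]
At $j=p$ the last factor is $F(x)$, which proves \eqref{eq:telescope}.

\medskip\noindent
\emph{Each term lies in $V_{n+1}$.}
The arguments of $F$ in $g_\eps(x)_i$ are the values $x_{i+s}$, where $s$ runs over the fixed set $\Lambda-t+\eps$.
Every such $s$ satisfies $s\ge1-t\ge-n$.
If $s_k>n$ for some $k$, then for $i\in B_\eps$ we have $i_k+s_k>t_k+n\ge d_k$, and so $x_{i+s}=0$.
We may therefore replace these arguments by zero without changing $g_\eps$.
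The remaining arguments are the values at $i$ of $U_{-s}x$ with $|s|\le n$.
Moreover,
\[
\one_{B_\eps}=(U_{t-1}\one_\Lambda)\odot(U_{-\eps\odot\tau}\one_\Lambda),
\qquad 0\le\eps\odot\tau\le t-1\le n-1 .
\]
By Lemma~\ref{lem:local}(2), $g_\eps$ is thus a continuous function, applied site by site, of finitely many elements of $V_n$.
Since $|\eps-\tau|\le1$, Lemma~\ref{lem:local}(1) gives $U_{\eps-\tau}\,g_\eps\in V_{n+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
If $N\ge N_d$, then $n=N-1$ satisfies $d\le2n$ and $d\le n+2$, so Proposition~\ref{prop:upper} applies.
If $N<N_d$, Proposition~\ref{prop:lower} applies.
\end{proof}

\subsection{Bounded Width}\label{sec:width}

A \emph{partially activated} CNN is one in which each hidden layer applies $\sigma$ to a chosen set of channels, possibly empty, and leaves the other channels unchanged.

\begin{lemma}\label{lem:partial}
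Let $\sigma$ be as in Theorem~\ref{thm:width}.
On compact sets, every partially activated CNN of width $w$ is a uniform limit of CNNs of width $w+1$.
\end{lemma}

\begin{proof}
In each channel that is not activated, replace the identity by
\[
\iota_h(z)=\frac{\sigma(\alpha+hz)-\sigma(\alpha)}{h\,\sigma'(\alpha)} .
\]
As $h\to0$, $\iota_h$ tends to the identity locally uniformly.
All the maps involved are continuous, so the modified network tends to the original one locally uniformly.

It remains to write the modified network as a CNN.
Absorb $z\mapsto\alpha+hz$ into the preceding layer, and give that layer one more output channel, equal to $\alpha\one_\Lambda$.
Then $\iota_h(z)$ is a linear combination of two activated channels, and this combination can be absorbed into the following layer.
\end{proof}

The extra channel is there because a bias cannot cancel $\sigma(\alpha)U_s\one_\Lambda$, which need not be constant on $\Lambda$; see \citet{Stier}.

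\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $\Phi$ consist of the iterates $\sigma,\ \sigma\circ\sigma,\dots$.
If $\sigma$ is a polynomial, its degree is at least two, so the iterates have unbounded degree.
Thus Lemma~\ref{lem:ridge} applies in all cases.
By Lemma~\ref{lem:partial}, it suffices to compute, with a partially activated CNN of width $c+c'+1$, any map whose channels are finite sums of terms
\[
\lambda\,\phi(\ell(x))\,e_p,\qquad \lambda\in\R,\quad \phi\in\Phi,\quad \ell\text{ affine},\quad p\in\Lambda .
\]

Keep $x$ in $c$ channels, accumulate the output in $c'$ channels that start at zero, and call the remaining channel $u$.
Enumerate $\Lambda$ as $q_1,\dots,q_M$ along a back-and-forth path, so that $|q_l-q_{l-1}|\le1$, and put $q_0=q_1$.
Write $\ell(x)=b+\sum_{l,a}w_{l,a}\,x^a_{q_l}$.
One term is added to the output as follows.
\begin{enumerate}
\item Set $u\leftarrow b\one_\Lambda$.
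For $l=1,\dots,M$, set $u\leftarrow U_{q_l-q_{l-1}}u+\sum_aw_{l,a}\,x^a$.
The partial sum travels along the path, and at the end $u_{q_M}=\ell(x)$.
\item Apply $\sigma$ to $u$ repeatedly, so that $u_{q_M}=\phi(\ell(x))$.
\item Set $u\leftarrow U_{p-\bd}\,U_{\bd-1}\,U_{1-q_M}u$.
This moves the value at $q_M$ to the corner $1$, then to the opposite corner $\bd$, and then to $p$.
The middle shift discards all other entries, so now $u=\phi(\ell(x))\,e_p$.
\item Add $\lambda u$ to the appropriate output channel.
\end{enumerate}
By \eqref{eq:shift}, each step is a sequence of convolutional layers and partial activations.
After all terms have been added, a last layer returns the output channels.
\end{proof}

\begin{remark}
If $\Lambda$ is a single site, a bias can replace the extra channel in Lemma~\ref{lem:partial}.
This recovers the corollary of \citet{HK} that fully connected networks of width $c+c'+1$ have the UAP for every non-affine polynomial activation function.
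\end{remark}

\section{Minimum Depth for Larger Kernels}\label{sec:kernel}

\citet{HK} remark that their method should extend to other kernel sizes.
Identity \eqref{eq:telescope} gives the exact answer with little extra work.
Fix $r=(r_1,\dots,r_D)\ge1$, and let each layer use all shifts with $|s|\le r$.
The kernel then has size $2r_k+1$ along axis $k$.

\begin{theorem}\label{thm:kernel}
Let $\sigma$ be continuous and not a polynomial.
Then $N$-layer CNNs of kernel radius $r$ have the UAP if and only if $N\ge2$ and
\[
\bd-1\le\min\{N,\,2N-3\}\,r .
\]
In particular, if all radii equal $\rho$, the minimum depth is $2$ for $d\le\rho+1$ and $\max\{3,\lceil(d-1)/\rho\rceil\}$ otherwise.
\end{theorem}

\begin{proof}
\emph{Necessity.}
The case $N=1$ is excluded as before.
Otherwise, suppose the inequality fails along the first axis.
If $N\ge3$, then $d_1-1>Nr_1$, and the argument for Proposition~\ref{prop:lower}(b) applies with $q=o+(d_1-1)v$.
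If $N=2$, then $d_1\ge r_1+2$, and the argument for (c) applies with $z$ an impulse at $o+r_1v$.
Indeed, $z'$ is out of the kernel's reach from sites with $j_1=1$, and the output at $o+v$ reads only points with $j_1\le r_1+2\le d_1$.
The map $x\mapsto x^1_{o+r_1v}\,e_o$ violates the resulting relation.

\emph{Sufficiency.}
Lemma~\ref{lem:local} holds, with the same proof, when the bounds $1$, $n$, $n-1$ on $|s|$ are replaced by $r$, $nr$, $(n-1)r$.
Put $n=N-1$.
The hypothesis says that
\[
\bd\le(n+1)r+1\qquad\text{and}\qquad \bd\le(2n-1)r+1 .
\]
The second inequality shows that the box $[\bd-nr,\ (n-1)r+1]$ is nonempty.
It also gives $\bd\le2nr$, so after reflections we may assume $p\le nr$.
Let $t$ be the point of this box nearest to $p$ in each coordinate, and put $\tau=t-p$.
Then $t\in\Lambda$ and $1-r\le\tau\le r$, so $|\eps-\tau|\le r$ for all $\eps\in\{0,1\}^D$.

Let $\theta_k=1$ if $\tau_k>0$, and $\theta_k=0$ otherwise.
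Define $g_\eps$ as before, using $B_\eps=[t,\ \bd-\eps\odot\theta]$.
Then
\[
(B_\eps+\eps-\tau)\cap\Lambda=[p+\eps,\ \bd-\max(\tau,0)],
\]
and $p\le\bd-\max(\tau,0)$, so \eqref{eq:telescope} holds by the same computation.
Each term lies in $V_{n+1}$ as before, because $1-t\ge-nr$, $t+nr\ge\bd$, and $0\le\eps\odot\theta\le t-1\le(n-1)r$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Universality at the optimal depth follows from the density of ridge functions and one telescoping identity.
The two requirements in \eqref{eq:t} explain the formula for the depth.
The site $t$ must be close enough to one face of the grid to see all the data, and close enough to the opposite face to detect the boundary.
The last convolution then moves the result to the target site and cancels the other copies.
As in the original work, the argument is qualitative, and it gives no bound on the number of channels needed for a prescribed error at the minimum depth.

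\appendix
\section{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}

The argument combines the duality method of \citet{Cybenko} with the smoothing and differentiation of \citet{Leshno}.

\begin{proof}
Suppose the span is not dense.
By the Hahn--Banach and Riesz theorems, a nonzero finite signed measure $\mu$ on $Z$ annihilates every $\phi\circ\ell$.
Polynomials are dense in $C(Z)$, so $\int z^\beta\,d\mu\ne0$ for some multi-index $\beta$.
Let $k$ be the total degree of $z^\beta$.

Take $\phi\in\Phi$ and $\eta\in C_c^\infty(\R)$, and put $\psi=\phi*\eta$.
By Fubini's theorem, $\int\psi(\langle w,z\rangle+b)\,d\mu(z)=0$ for all $w\in\R^m$ and $b\in\R$.
Applying $\partial_w^\beta$ at $w=0$ gives
\[
\psi^{(k)}(b)\int z^\beta\,d\mu=0\qquad\text{for all } b\in\R .
\]
So $\psi$ belongs to the finite-dimensional space of polynomials of degree less than $k$.
As $\eta$ runs through an approximate identity, $\psi$ tends to $\phi$ locally uniformly, so $\phi$ belongs to the same space.
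Since $k$ does not depend on $\phi$, this contradicts the hypothesis on $\Phi$.
\end{proof}

\end{document}
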